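# The Collective Exponent: Exact Minimax Rates and Optimal Device Scheduling for Wireless Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In wireless federated learning (FL), limited bandwidth forces the server to choose a group of devices with heterogeneous data. Existing scheduling metrics come from upper bounds for particular algorithms, so they do not tell how fast a group can learn. In this paper, we determine that speed exactly. For quadratic losses, any number of local steps, and any heterogeneity assumption given by linear matrix inequalities in the Hessians, the minimax relative error after $J$ rounds with group $\Pi$ is $\operatorname{sech}^2(JE(\Pi))$. A round consists of a gradient exchange and a local update. The *collective exponent* $E(\Pi)$ is given by a semidefinite program that does not depend on $J$. It also gives the exact leading term of the round complexity for losses with Lipschitz Hessians. On a static channel, maximizing $E(\Pi)$ is optimal among all deterministic adaptive schedulers. We then evaluate the exponent under label skew. A tensor identity characterizes the groups that learn as fast as centralized training. With two classes and unlimited local work, the exponent has a closed form and scheduling is a knapsack problem. With $C$ classes, $m$ random devices have an exponent of order $m^{1/(C-1)}$, regardless of the condition number.

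## I. Introduction

Federated learning (FL) lets devices train a common model by alternating local computation with uploads to a server [1]. In a wireless cell, only a few devices can upload before the deadline, and their data distributions differ. The server therefore needs to know what a given group of devices is worth.

Chen *et al.* [2] argue that this worth is collective: devices that are individually unrepresentative can compensate for one another. They bound the error of federated averaging (FedAvg) by the collective gradient divergence (CGD) of the group. Their scheduler reduces a weighted earth moving distance (WEMD) between the group's label distribution and the global one. The analysis is an upper bound for one algorithm, and its term for the bias of local steps does not depend on the group.

This leaves the underlying question open: *what is the fastest rate at which a given group can learn, and which group should be scheduled?*

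We answer it for training without sampling noise. Ask how well the inverse of the global Hessian can be approximated by a sum of polynomials in the local Hessians of the group, and write the best relative error as $\operatorname{sech}E$. We show that this one-round quantity determines the minimax error for every number of rounds. Our contributions are as follows.

(1) The minimax relative error on quadratics is proved to be exactly $\operatorname{sech}^2(JE)$. This holds for every group, every number of local steps, and every heterogeneity model defined by linear matrix inequalities (LMIs). The lower bound covers linear-span algorithms with exact gradients. It also covers arbitrary randomized algorithms with unlimited messages and gradients of any finite precision.

(2) For non-quadratic losses with Lipschitz Hessians, the optimal number of rounds is shown to be $\ln(1/\varepsilon)/(2E)+O(\ln\ln(1/\varepsilon))$.

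(3) The exponent is shown to be the optimal scheduling metric, and is expressed as a semidefinite program (SDP). On a static channel, no deterministic adaptive scheduler improves on always using the feasible group with the largest exponent.

(4) The exponent is evaluated for classification. We characterize the groups for which heterogeneity costs nothing, solve the two-class problem for every channel sequence, and find the scaling law for random groups. The resulting ranking of groups can be the reverse of the WEMD ranking.

Section II reviews related work, and Section III gives the model. Section IV derives the minimax error. Section V treats scheduling and classification, Section VI gives an example, and Section VII concludes.

## II. Related Work

Many schedulers score devices individually by channel quality and update importance [3], [4]. Collective scores based on class balance are used in [2], [5]. Ref. [6] chooses aggregation weights that match a target label distribution, which makes a single gradient step unbiased. These works do not prove that a group cannot learn faster than their analyses predict.

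Lower bounds are known for particular heterogeneity assumptions. Arjevani and Shamir [7] prove that span algorithms need $\Omega(\sqrt{\delta/\mu}\log(1/\varepsilon))$ rounds for $\mu$-strongly convex losses whose Hessians differ by $\delta$. This order is attained in [8]. Ref. [9] extends the lower bound to capped participation, including randomized schedulers, and analyzes Chebyshev iteration preconditioned by one device. These lower bounds use tridiagonal instances designed for the assumption at hand, and the matching results hold up to constant or larger factors.

Other papers analyze a fixed family of local methods. Tight rates for local SGD are studied in [10]. The trade-off between bias and conditioning is studied in [11] and determined exactly for a shared spectral filter in [12]. Ref. [13] reduces the bias by extrapolating in the step size. For a single machine, the optimality of Chebyshev iteration [14] is classical [15]. We know of no earlier formula for the optimal rate of an arbitrary group under a general heterogeneity model.

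Several of our tools are borrowed. Rounds with a gradient exchange and an additive local preconditioner come from DANE [16]. The duality between approximation and moment matching is standard in minimax theory [17]. Random embeddings are used for oracle lower bounds in [18], and Gram-matrix SDPs in [19]. The hard instance is inspired by the balanced bridges of circuit theory and by bounds for composite materials [20]. Section V uses rational Chebyshev functions [21], functions with vanishing projections from tomography [22], and interpolation across workers as in coded computing [23]. The new step is to turn the dual solution of the one-round problem into a chain that is exactly extremal for any number of rounds.

## III. System Model

An edge server trains a model $w\in\mathbb R^d$ with a set $\mathcal V$ of $V$ devices. Vector norms are Euclidean and matrix norms are spectral unless indicated.

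### A. Losses and Data Heterogeneity

There are $C$ component losses $F_c(w)=\frac12w^\top X_cw-b_c^\top w$, with $X_c$ symmetric and $b_c$ arbitrary. For $q\in\mathbb R^C$, write
$$F_q=\sum_cq_cF_c,\qquad X(q)=\sum_cq_cX_c .$$
The global loss is $F=F_p$, where $\sum_cp_c=1$. Its Hessian is $H=X(p)$ and its minimizer is $w^*$.

Device $v$ can evaluate gradients of $F_q$ for $q$ in a known finite set $\mathcal Q_v$. Usually $\mathcal Q_v=\{p_v\}$, and then $A_v=X(p_v)$ denotes its Hessian. The components may be class losses, or simply the device losses themselves.

**Assumption 1.** The tuple $X=(X_1,\dots,X_C)$ is only known to lie in
$$\mathcal K=\Big\{X:\ \Lambda_0\otimes I+\sum_{c=1}^C\Lambda_c\otimes X_c\succeq0\Big\},\tag{1}$$
where the symmetric matrices $\Lambda_c$ are given and $X$ may have any dimension. On $\mathcal K$ we have $\|X_c\|\le\beta$. The infimum $\mu$ and supremum $L$ of the eigenvalues of $H$ over $\mathcal K$ satisfy $0<\mu<L$. We write $\kappa=L/\mu$.

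Any finite combination of the following has the form (1):

- smoothness and convexity bounds, which may differ across devices;
- pairwise similarity $\|A_u-A_v\|\le\delta_{uv}$;
- mean-square similarity $\sum_v(A_v-H)^2\preceq V\delta^2I$, by a Schur complement;
- relative similarity $\alpha_vH\preceq A_v\preceq\alpha'_vH$;
- label skew, exact or with a mismatch $\|A_v-\sum_cp_{v,c}X_c\|\le\delta_v$.

The set $\mathcal K$ is closed under direct sums. It is also closed under compressions $X_c\mapsto U^\top X_cU$ with $U^\top U=I$.

### B. Training Procedure

Round $j=1,\dots,J$ has three steps.

**1) Device scheduling:** The server chooses a group $\Pi^{(j)}\subseteq\mathcal V$.

**2) Gradient exchange:** The server obtains one finite batch of gradients of any of the above losses, and broadcasts all it knows.

**3) Local update and aggregation:** Each scheduled device performs $\tau$ local steps. A step is a finite batch of gradient queries to its own losses. The device then uploads a message of any length.

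The server finally outputs $\hat w$. We consider two classes of algorithms.

(a) *Span algorithms* receive exact gradients. Every query and the output lie in the span of the gradients known to the party that forms them.

(b) *Unrestricted algorithms* use arbitrary measurable, randomized rules, with a total number of queries bounded independently of $d$. Their gradients have precision $\eta>0$: the reply at $w$ may be any vector within $\eta\|w\|$ of the true gradient.

The minimax error of a schedule is
$$\mathcal R(\Pi^{(1)},\dots,\Pi^{(J)})=\inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \mathbb E\,\frac{F(\hat w)-F(w^*)}{F(0)-F(w^*)},$$
where instances have any dimension and $w^*\ne0$. In class (b), the supremum includes the replies, and we take the limit $\eta\downarrow0$. All statements about $\mathcal R$ hold for both classes, and the lower bounds hold for every fixed $\eta>0$.

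### C. Communication Model

As in [2], devices share a bandwidth $B$ by frequency division. The channel gain and upload deadline determine the least bandwidth $B_v^{(j)}\in(0,\infty]$ that device $v$ needs in round $j$. The feasible groups are
$$\mathcal F^{(j)}=\Big\{\Pi:\sum_{v\in\Pi}B_v^{(j)}\le B\Big\}.$$
We first count rounds. Part 3) of Theorem 3 also charges for the gradient exchange.

## IV. Convergence Analysis

We first define the exponent and give an algorithm that attains it. We then construct a matching hard instance and extend the result to non-quadratic losses.

A *word* of device $v$ is a product $\omega(X)=X(q_1)\cdots X(q_k)$ with all $q_i\in\mathcal Q_v$. Let $\mathcal W$ contain the empty word $\emptyset$, equal to $I$, and all words of length at most $\tau$ of devices in $\Pi$. Let $\mathcal M$ be the real span of the polynomials $\omega+\omega^\top$, $\omega\in\mathcal W$. When each device has one loss, $\mathcal M$ consists of the sums $\alpha I+\sum_{v\in\Pi}P_v(A_v)$ with $\deg P_v\le\tau$.

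Define
$$\theta_\tau(\Pi)=\inf_{M\in\mathcal M}\ \sup_{X\in\mathcal K}\big\|I-H^{1/2}M(X)H^{1/2}\big\|,\qquad E_\tau(\Pi)=\operatorname{arcosh}\frac1{\theta_\tau(\Pi)}.\tag{2}$$
We call $E_\tau(\Pi)$ the **collective exponent**. It is nondecreasing in $\tau$ and $\Pi$, and we write $E_\infty=\lim_{\tau\to\infty}E_\tau$.

**Proposition 1.** *The infimum in (2) is attained, and*
$$E_0\le E_\tau(\Pi)\le(\tau+1)E_0,\qquad E_0=\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.$$

*Proof.* The infimum is the distance, in a seminorm, from $H^{-1}$ to a finite-dimensional space, so it is attained. Taking $M=2I/(L+\mu)$ gives the left inequality.

The one-dimensional tuples in $\mathcal K$ form a compact convex set. By compression to eigenvectors, this set contains tuples with $H=\mu$ and $H=L$. On the segment joining them, $1-HM$ is a polynomial in $H$ of degree at most $\tau+1$ with constant term $1$. By Chebyshev's theorem, its maximum modulus on $[\mu,L]$ is at least $\operatorname{sech}((\tau+1)E_0)$. ∎

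### A. Achievability: Collective Preconditioning

Write an optimal $M$ as $\alpha I+\sum_{v\in\Pi}M_v$, where $M_v$ contains only words of device $v$. Since $X(q)x=\nabla F_q(x)-\nabla F_q(0)$, the device can apply $M_v$ to a vector in $\tau$ local steps.

> **Algorithm 1: Collectively Preconditioned Chebyshev Iteration**
>
> Set $E=E_\tau(\Pi)$, $\chi_j=\cosh(jE)$ and $w^{(0)}=0$. For $j=1,\dots,J$:
>
> 1. The server obtains and broadcasts $g=\nabla F(w^{(j-1)})$.
> 2. Each $v\in\Pi$ uploads $M_vg$, and the server forms $y=w^{(j-1)}-Mg$.
> 3. If $j=1$, set $w^{(1)}=y$. Otherwise set $w^{(j)}=(2\chi_1\chi_{j-1}y-\chi_{j-2}w^{(j-2)})/\chi_j$.

**Lemma 1.** *Algorithm 1 has relative error at most $\operatorname{sech}^2(JE)$.*

*Proof.* The map $I-MH$ is self-adjoint for the inner product $x^\top Hy$, with norm at most $1/\chi_1$. Let $\mathsf T_j$ be the Chebyshev polynomial of degree $j$. Its recurrence, together with $\chi_j=2\chi_1\chi_{j-1}-\chi_{j-2}$, gives
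$$w^{(j)}-w^*=\chi_j^{-1}\,\mathsf T_j\big(\chi_1(I-MH)\big)(w^{(0)}-w^*).$$
The claim follows from $|\mathsf T_j|\le1$ on $[-1,1]$. With precision $\eta\le1$, the finitely many queries have norm $O(\|w^*\|)$. The output therefore changes by $O(\eta\|w^*\|)$, uniformly over $\mathcal K$. ∎

### B. Duality: Balanced Bridges

The dual of (2) yields an instance with two distinguished vectors. The inverse global Hessian couples them, but no word of a scheduled device does. We call it a *bridge* for $\Pi$.

**Lemma 2.** *Let $E=E_\tau(\Pi)$. There are a finite-dimensional $X\in\mathcal K$ and vectors $a,z$ such that*
$$z^\top\omega(X)a=0\quad\text{for all }\omega\in\mathcal W,\tag{3}$$
$$\begin{pmatrix}a^\top H^{-1}a&a^\top H^{-1}z\\ z^\top H^{-1}a&z^\top H^{-1}z\end{pmatrix}=\begin{pmatrix}\coth E&\operatorname{csch}E\\ \operatorname{csch}E&\coth E\end{pmatrix}.\tag{4}$$

*Proof.* See Appendix A.

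### C. Converse: A Chain of Bridges

Fix one bridge for each group. Let $(X^{(j)},a_j,z_j)$ be the bridge for $\Pi^{(j)}$, and join the bridges in series:
$$\mathcal H=\{x=(x_1,\dots,x_J):\ z_j^\top x_j=a_{j+1}^\top x_{j+1}\text{ for }j<J\}.$$
On $\mathcal H$, with the inherited inner product, define
$$\Phi_c(x)=\tfrac12\sum_jx_j^\top X_c^{(j)}x_j-a_1^\top x_1,\qquad \Phi_q=\sum_cq_c\Phi_c,\qquad\Phi=\Phi_p .$$
The Hessian tuple is a compression of a direct sum, so it belongs to $\mathcal K$.

The following subspaces track the progress of an algorithm. Put $S_0=\{0\}$ and
$$S_j=\{x\in\mathcal H:\ x_i=0\text{ for }i>j,\ \ z_j^\top x_j=0\}.$$
Let $U_{j,k}^v$ consist of the $x\in\mathcal H$ such that $x_i=0$ for $i>j$ and $x_j$ lies in the span of the vectors $\omega(X^{(j)})a_j$. Here $\omega$ ranges over the words of device $v$ of length at most $k$. The space $U_{j,0}$ does not depend on $v$.

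**Lemma 3.** *Let $T=\sum_jE_\tau(\Pi^{(j)})$.*

1) *$S_{j-1}\subseteq U_{j,0}\subseteq S_j$, and $U_{j,0}\subseteq U^v_{j,1}\subseteq\dots\subseteq U^v_{j,\tau}\subseteq S_j$ for $v\in\Pi^{(j)}$.*

2) *Every $\nabla\Phi_q$ maps $S_{j-1}$ into $U_{j,0}$. If $v\in\Pi^{(j)}$, $q\in\mathcal Q_v$ and $k<\tau$, it maps $U^v_{j,k}$ into $U^v_{j,k+1}$. These spaces and restricted maps depend only on the first $j$ bridges.*

3) *$\min_{\mathcal H}\Phi=-\frac12\coth T$ and $\min_{S_J}\Phi=-\frac12\tanh T$.*

*Proof.* See Appendix B.

Thus each round crosses at most one bridge. After $J$ rounds, the relative error of a span algorithm is at least $1-\tanh^2T=\operatorname{sech}^2T$.

### D. The Exact Minimax Error

**Theorem 1.** *Let Assumption 1 hold, and let $J\ge1$ and $\tau\ge0$.*

1) *Every schedule satisfies $\mathcal R(\Pi^{(1)},\dots,\Pi^{(J)})\ge\operatorname{sech}^2\big(\sum_jE_\tau(\Pi^{(j)})\big)$.*

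2) *Every group satisfies*
$$\boxed{\ \mathcal R(\Pi,\dots,\Pi)=\operatorname{sech}^2\big(JE_\tau(\Pi)\big).\ }$$

3) *Suppose a deterministic algorithm chooses $\Pi^{(j)}\in\mathcal F^{(j)}$ using everything observed in earlier rounds. Its worst-case relative error is at least $\operatorname{sech}^2\big(\sum_j\max_{\Pi\in\mathcal F^{(j)}}E_\tau(\Pi)\big)$.*

*Proof.* Parts 1) and 3) are proved in Appendix C. Part 2) follows from part 1) and Lemma 1. ∎

**Remark 1.** Algorithm 1 keeps no state on the devices, and the server uses only the sum of their uploads. Theorem 1 shows that control variates, longer messages and nonlinear aggregation cannot improve its worst-case error, even by a constant factor.

**Remark 2.** One round of Algorithm 1 with $\Pi\cup\Pi'$ can be carried out by scheduling $\Pi$ and then $\Pi'$. Part 1) therefore gives
$$E_\tau(\Pi\cup\Pi')\le E_\tau(\Pi)+E_\tau(\Pi').\tag{5}$$
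The best that complementary devices can do is to make their exponents add.

**Theorem 2** (Non-quadratic losses)**.** *Consider component losses whose Hessians are $L_2$-Lipschitz and form a tuple in $\mathcal K$ at every point, with $F(0)-F(w^*)\le\Delta_0$. The least number of rounds in which a span algorithm with group $\Pi$ can guarantee $F(\hat w)-F(w^*)\le\varepsilon$ is*
$$\frac{\ln(1/\varepsilon)}{2E_\tau(\Pi)}+O\Big(\ln\ln\frac1\varepsilon\Big)\qquad(\varepsilon\to0).$$
*The implied constant does not depend on $d$ or $\varepsilon$.*

*Proof.* See Appendix D.

## V. Optimization Problem

Theorem 1 leads to the following scheduling problem in round $j$:
$$\textbf{P0}:\quad\max_{\Pi\subseteq\mathcal V}\ E_\tau(\Pi)\qquad\text{s.t.}\quad\sum_{v\in\Pi}B_v^{(j)}\le B .$$
Denote its value by $E^{(j)}$. Let $\mathcal R^*$ be the minimax error over deterministic algorithms with adaptive feasible scheduling, which may know all future channels.

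**Theorem 3.**

1) *On a static channel with value $E^*$, we have $\mathcal R^*=\operatorname{sech}^2(JE^*)$.*

2) *If the rounds split into $n$ intervals on which $\mathcal F^{(j)}$ is constant, then*
$$\operatorname{sech}^2\Big(\sum_jE^{(j)}\Big)\le\mathcal R^*\le4^{n-1}\operatorname{sech}^2\Big(\sum_jE^{(j)}\Big).$$
*The upper bound needs no knowledge of future channels.*

3) *Suppose the channel is static and there is no separate gradient exchange. Each epoch consists of a broadcast, $\tau+1$ local steps and an upload by a feasible group. Suppose $p$ lies in the span of the sets $\mathcal Q_v$ of the devices in some $k$ feasible groups. Then the least number of epochs with minimax error at most $\varepsilon<1$ lies between $J^*$ and $(k+1)J^*$, where $J^*=\lceil\operatorname{arcosh}(\varepsilon^{-1/2})/E^*\rceil$.*

*Proof.* The lower bounds in 1) and 2) are part 3) of Theorem 1. For the upper bounds, solve **P0** and restart Algorithm 1 from the current model in each interval. Then apply $\cosh(x+y)\le2\cosh x\cosh y$.

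In 3), an epoch is a special case of a round, because its first local step can be served by the gradient exchange. Conversely, $k$ epochs compute $\nabla F$, and one more applies $M$. ∎

Under label skew, a feasible group whose average label distribution equals $p$ gives $k=1$. In that case, **P0** determines the number of ordinary FL epochs within a factor of two.

### A. Objective Evaluation for Classification

Let $F_c$ be the loss on class $c$, with $C\ge2$. As in [2], $p$ and $p_v$ are the global and local label distributions, and device $v$ uses its single loss $F_{p_v}$. We assume $p_c>0$ for all $c$ and take
$$\mathcal K=\{X:\ X_c\succeq0\text{ for all }c,\ \ \mu I\preceq H\preceq LI\}.\tag{6}$$

The upper limit $(\tau+1)E_0$ in Proposition 1 is the exponent of centralized training with $\tau+1$ steps per round. We first determine when a group attains it.

**Theorem 4.** *Under (6), for $\tau\ge1$,*
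$$E_\tau(\Pi)=(\tau+1)E_0\iff p^{\otimes\tau}\in\operatorname{span}\{p_v^{\otimes\tau}:v\in\Pi\}.\tag{7}$$

*Proof.* See Appendix E.

**Remark 3.** For $\tau=1$, condition (7) says that some real aggregation weights make the WEMD zero. Further local steps require higher moments to match. By Lagrange interpolation, any $\tau+1$ distinct distributions on a line through $p$ satisfy (7), even if they all lie on one side of $p$.

For unlimited local work on such a line, the exponent has a closed form. Define
$$\kappa_v=\frac{\max_cp_{v,c}/p_c}{\min_cp_{v,c}/p_c},\qquad e_v=\ln\frac{\sqrt{\kappa_v}+1}{\sqrt{\kappa_v}-1}.$$

**Theorem 5.** *Under (6), suppose the $p_v$ are distinct, have positive entries, differ from $p$, and lie on a line through $p$. The last condition is automatic when $C=2$. Suppose also that $\kappa\ge\max_v\kappa_v$. Then every nonempty group satisfies*
$$E_\infty(\Pi)=\sum_{v\in\Pi}e_v .$$
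*Moreover, for every sequence of nonempty groups,*
$$\lim_{\tau\to\infty}\mathcal R(\Pi^{(1)},\dots,\Pi^{(J)})=\operatorname{sech}^2\Big(\sum_j\sum_{v\in\Pi^{(j)}}e_v\Big).$$
*This limit is attained with two vectors per upload and no knowledge of future groups.*

*Proof.* See Appendix F.

Collinear devices thus achieve equality in (5). Random devices are more redundant when there are three or more classes.

**Theorem 6.** *Under (6), let $\kappa\ge2$. Let $\Pi$ consist of $m$ devices whose label distributions are i.i.d. with a density on the simplex that is bounded above, and bounded away from zero near $p$. For each $\rho\in(0,1)$ there are $K_1,K_2,m_0>0$, independent of $\kappa$ and $m$, such that for $m\ge m_0$,*
$$K_1m^{1/(C-1)}\le E_\infty(\Pi)\le K_2m^{1/(C-1)}$$
*with probability at least $1-\rho$.*

*Proof.* See Appendix G.

The hypothesis includes Dirichlet distributions with all parameters at least one.

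### B. Algorithms for P0

The objective of **P0** can be computed without access to any loss. Consider symmetric matrices $G_0,\dots,G_C$ indexed by $\mathcal W\cup\{*\}$, and put $G(q)=\sum_{c\ge1}q_cG_c$. Write $q\omega$ for the word $X(q)\omega$. Call $G$ *admissible* if
$$\sum_{c=0}^C\Lambda_c\otimes G_c\succeq0,\qquad-\beta G_0\preceq G_c\preceq\beta G_0\quad(c\ge1),$$
$$G(q)[\cdot,\omega]=G_0[\cdot,q\omega]\quad(q\omega\in\mathcal W),\qquad G(p)[\cdot,*]=G_0[\cdot,\emptyset].$$

**Proposition 2.** *Under Assumption 1, $\theta_\tau(\Pi)$ is the value of the SDP*
$$\begin{aligned}\max_{G^\pm\text{ admissible}}\quad&G_0^+[\emptyset,*]-G_0^-[\emptyset,*]\\ \text{s.t.}\quad&G_0^+[\emptyset,*]+G_0^-[\emptyset,*]=1,\\ &G_0^+[\emptyset,\omega]=G_0^-[\emptyset,\omega],\quad\omega\in\mathcal W.\end{aligned}$$
*Optimal Lagrange multipliers of the last constraints are the coefficients of an optimal $M$.*

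*Proof.* See Appendix A.

With one loss per device, the matrix variables have order at most $|\Pi|\tau+2$. Choosing the group is nevertheless hard in general.

**Lemma 4.** *Problem **P0** is NP-hard, even under (6) with $\tau=1$ and equal bandwidth requirements.*

*Proof.* Take an instance of exact cover by 3-sets on $C=3k$ elements. Let $p$ be uniform, let each $p_v$ be uniform on one given triple, and allow $k$ devices. At most $k$ such vectors span $p$ exactly when their triples form an exact cover. By Theorem 4, a cover exists exactly when the value of **P0** is $2E_0$. ∎

In the setting of Theorem 5, **P0** with $\tau=\infty$ is a knapsack problem with profits $e_v$ and weights $B_v^{(j)}$. It has a fully polynomial approximation scheme [24]. Solving it exactly in each round is minimax optimal for every channel sequence in which some device is feasible in each round.

## VI. Numerical Example

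We evaluate Theorem 5 on the example of [2, Sec. V-A]. There $p=(0.5,0.5)$, $p_1=p_2=(0.51,0.49)$, $p_3=(0.8,0.2)$ and $p_4=(0.2,0.8)$. We take $\kappa\ge4$. Devices 1 and 2 have the same Hessian, so together they count as one device.

| Group | $\ell_1$ distance of mean label distribution from $p$ | $E_\infty$ | Minimax error after one round |
|---|---|---|---|
| $\{3,4\}$ | $0$ | $2.20$ | $4.8\times10^{-2}$ |
| $\{1,2\}$ | $0.02$ | $4.61$ | $4.0\times10^{-4}$ |
| $\{1,3\}$ | $0.31$ | $5.70$ | $4.4\times10^{-5}$ |

The two metrics rank these groups in opposite orders. Group $\{1,3\}$ also spans $p$, so it can carry out the gradient exchange by itself. This does not contradict [2], whose metric is designed for plain averaging. It shows how much the value of a group changes once aggregation is optimized too.

## VII. Conclusion

We have shown that one number, the collective exponent, gives the exact minimax error of a device group on quadratics under every LMI heterogeneity model. It is computed by an SDP, governs the leading term for losses with Lipschitz Hessians, and identifies the optimal schedule on a static channel. Under label skew, it yields a tensor criterion, a closed form and a scaling law.

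The results have several limits. They are worst-case statements over all dimensions, and they do not include sampling noise, which signed aggregation weights may amplify. The hard instance depends on the schedule, so a randomized scheduler may do better on average against a fixed instance. For single-upload epochs and general time-varying channels, Theorem 3 gives bounds rather than equalities. Finally, Theorems 4–6 concern devices that use one local loss. Devices that reweight their own classes are covered by Theorem 1 and Proposition 2 with larger sets $\mathcal Q_v$.

## Appendix A: Proofs of Lemma 2 and Proposition 2

Write $\theta=\theta_\tau(\Pi)$ and define
$$\mathcal S=\big\{(u^\top\omega(X)u)_{\omega\in\mathcal W}:\ X\in\mathcal K,\ u^\top H^{-1}u=1\big\}\subset\mathbb R^{\mathcal W}.$$
This set is convex, as one sees by using $X\oplus X'$ and $(\sqrt\pi\,u,\sqrt{1-\pi}\,u')$ for $\pi\in[0,1]$.

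It is also compact. Compress $X$ to the span of $H^{-1}u$ and the vectors $\omega(X)u$, $\omega\in\mathcal W$. By induction on word length, the compression preserves each $\omega(X)u$. It also preserves the equation $H(H^{-1}u)=u$. Hence dimensions up to $|\mathcal W|+1$ suffice, and in each dimension the allowed pairs $(X,u)$ form a compact set.

For $\lambda\in\mathbb R^{\mathcal W}$, put $M_\lambda=\frac12\sum_\omega\lambda_\omega(\omega+\omega^\top)$. Let $\mathcal D$ be the convex hull of the points $\pm(1,\ell)$, $\ell\in\mathcal S$. The variational formula for the norm of a symmetric matrix gives
$$\sup_{X\in\mathcal K}\|I-H^{1/2}M_\lambda H^{1/2}\|=\max_{\ell\in\mathcal S}|1-\langle\lambda,\ell\rangle|=\max_{(s,\ell)\in\mathcal D}\big(s-\langle\lambda,\ell\rangle\big).\tag{8}$$
Since $\mathcal D$ is compact and convex, the minimax theorem yields
$$\theta=\max\{s:(s,0)\in\mathcal D\}.$$

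Every point of $\mathcal D$ has the form $\pi(1,\ell_+)-(1-\pi)(1,\ell_-)$ with $\ell_\pm\in\mathcal S$. Absorb the weights into the vectors, and write $Z_\pm=u_\pm^\top H_\pm^{-1}u_\pm$. We obtain
$$\theta=\max\big\{Z_+-Z_-:\ Z_++Z_-=1,\ \ u_+^\top\omega(X^+)u_+=u_-^\top\omega(X^-)u_-\ \ \forall\omega\in\mathcal W\big\},\tag{9}$$
where the maximum is over $X^\pm\in\mathcal K$ and vectors $u_\pm$.

Take a maximizer and set
$$X=X^+\oplus X^-,\qquad a=\sqrt{\coth E}\,(u_+,u_-),\qquad z=\sqrt{\coth E}\,(u_+,-u_-).$$
The matching constraints give (3). The diagonal entries in (4) are $\coth E$, and the off-diagonal entries are $\theta\coth E=\operatorname{csch}E$. This proves Lemma 2.

For Proposition 2, take any pair $(X,u)$ with $X\in\mathcal K$. Let $\Xi$ have columns $\xi_\omega=\omega(X)u$ and $\xi_*=H^{-1}u$. Then $G_0=\Xi^\top\Xi$ and $G_c=\Xi^\top X_c\Xi$ are admissible.

Conversely, let $G$ be admissible, so that $G_0\succeq0$. If $G_0=0$, take $u=0$. Otherwise factor $G_0=\Xi^\top\Xi$ with $\Xi$ of full row rank. The bounds $-\beta G_0\preceq G_c\preceq\beta G_0$ imply $G_c=\Xi^\top X_c\Xi$ for symmetric matrices $X_c$. Since $I\otimes\Xi$ is surjective, $X$ satisfies (1). Since $\Xi^\top$ is injective, the linear constraints give $X(q)\xi_\omega=\xi_{q\omega}$ and $H\xi_*=\xi_\emptyset$. Thus $G$ arises from $(X,\xi_\emptyset)$.

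The SDP is therefore (9). Relaxing its matching constraints with multipliers $\lambda$ gives the dual function (8). ∎

## Appendix B: Proof of Lemma 3

Part 1) follows from the definitions and (3).

For part 2), let $n_i$ have $z_i$ in block $i$, $-a_{i+1}$ in block $i+1$, and zeros elsewhere. The space $\mathcal H$ is the orthogonal complement of $n_1,\dots,n_{J-1}$. Equation (3) for the empty word gives $z_i^\top a_i=0$, so these vectors are mutually orthogonal. The projection onto $\mathcal H$ is therefore
$$Py=y-\sum_{i<J}\frac{\langle n_i,y\rangle}{\|n_i\|^2}\,n_i .\tag{10}$$
The vector $\bar a=(a_1,0,\dots,0)$ lies in $U_{1,0}$, and hence in every $U_{j,0}$. We have
$$\nabla\Phi_q(x)=Py-\Big(\sum_cq_c\Big)\bar a,\qquad y_i=X^{(i)}(q)x_i .$$

In both cases of part 2), $y_i=0$ for $i>j$. If $x\in S_{j-1}$, then $y_j=0$. If $x\in U^v_{j,k}$ and $q\in\mathcal Q_v$, then $y_j$ is a combination of words of $v$ of length at most $k+1\le\tau$, applied to $a_j$. In either case $z_j^\top y_j=0$, by (3).

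Only terms with $i<j$ therefore contribute to (10). They change block $j$ by a multiple of $a_j$, leave later blocks zero, and involve only the first $j$ bridges. This proves part 2).

For part 3), consider one bridge with exponent $E$. Let $Z$ be the matrix in (4), which has determinant one. The minimum of $x^\top Hx$ subject to $a^\top x=s$ and $z^\top x=t$ is
$$(s,t)Z^{-1}(s,t)^\top=(s^2+t^2)\coth E-2st\operatorname{csch}E=\min_{\substack{\phi(0)=s\\ \phi(E)=t}}\int_0^E(\phi'^2+\phi^2).$$
The last equality follows by solving $\phi''=\phi$.

The constraints defining $\mathcal H$ join these intervals continuously into one interval of length $T$. Hence the minimum of $\Phi$ subject to $a_1^\top x_1=s$ and $z_J^\top x_J=t$ is
$$\tfrac12\big[(s^2+t^2)\coth T-2st\operatorname{csch}T\big]-s .$$
Its minimum over $(s,t)$ is $-\frac12\coth T$. Its minimum with $t=0$ is $-\frac12\tanh T$. ∎

## Appendix C: Proof of Theorem 1

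**The instance.** Build the chain for the given schedule, and let $D=\dim\mathcal H$. For $d>D$, draw a uniformly random linear isometry $O:\mathcal H\to\mathbb R^d$. Fix a one-dimensional tuple $h\in\mathcal K$ and set
$$F_c(w)=\Phi_c(O^\top w)+\tfrac12h_c\|w-OO^\top w\|^2 .$$
Its Hessian tuple lies in $\mathcal K$, and $\min F=\min\Phi$.

**Masked replies.** Assign a subspace $U\subseteq\mathcal H$ to each query:

- $S_{j-1}$ in the gradient exchange of round $j$;
- $U^v_{j,k-1}$ in local step $k$ of device $v$ in round $j$;
- $S_J$ for the output, which we count as a query.

Let $P_U$ denote orthogonal projection onto $U$. Consider the run in which a query $w$ to $F_q$ receives the reply
$$(q\cdot h)\,w+O\big(\nabla\Phi_q(x)-(q\cdot h)\,x\big),\qquad x=P_UO^\top w .\tag{11}$$
The true gradient is the same expression with $x=O^\top w$. The two differ by at most $2\beta\|q\|_1\|P_{U^\perp}O^\top w\|$.

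In this run, each query is a function of the algorithm's random seed and the restriction $O|_U$ to its assigned subspace. To see this by induction, note that $x=(O|_U)^\top w$. By parts 1) and 2) of Lemma 3, the reply (11) then uses $O$ only on the next subspace in the nested sequence. Devices do not communicate during the local update, and all their subspaces lie in $S_j$.

Condition on the seed and $O|_U$. The image under $O$ of a unit vector in $U^\perp$ is uniform on the unit sphere of $(OU)^\perp$. Hence
$$\mathbb E\big[\|P_{U^\perp}O^\top w\|^2\ \big|\ \text{seed},\,O|_U\big]\le\frac D{d-D}\|w\|^2 .$$
Pad all batches with zero queries to fixed sizes, giving $Q$ queries in total. For $\gamma>0$, let $\mathcal G$ be the event that every query satisfies $\|P_{U^\perp}O^\top w\|\le\gamma\|w\|$. Markov's inequality and a union bound give
$$\Pr(\mathcal G^c)\le\frac{QD}{\gamma^2(d-D)} .\tag{12}$$

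**Part 1).** For class (b), choose $\gamma$ so small that all masked replies on $\mathcal G$ have precision $\eta$. Let the actual oracle return (11) whenever it is permitted, and the exact gradient otherwise. On $\mathcal G$, the actual and masked runs coincide. For class (a), induction shows that every query lies in $OU$. Then (11) is exact and $\mathcal G$ always holds.

If $F(\hat w)>F(0)=0$, the relative error exceeds one. Otherwise strong convexity gives $\|\hat w\|\le2\|a_1\|/\mu$. On $\mathcal G$, the point $O^\top\hat w$ is then within $2\gamma\|a_1\|/\mu$ of $S_J$. Thus
$$F(\hat w)\ge\Phi(O^\top\hat w)\ge-\tfrac12\tanh T-K\gamma,$$
with $K$ independent of $d$ and $\gamma\le1$. By Lemma 3, the relative error on $\mathcal G$ is at least $\operatorname{sech}^2T-2K\gamma$. Average over $O$, let $d\to\infty$, and then let $\gamma\to0$. This proves part 1).

**Part 3).** For each feasible schedule, consider the masked run on its chain, stopped if the algorithm departs from that schedule. By Lemma 3, the law of the first $j$ rounds depends only on the first $j$ groups. Here we use that $O|_{S_j}$ is a uniform isometry whatever the later bridges are.

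Choose the groups successively. Each time, take the algorithm's most likely next choice, conditional on its having followed the schedule so far. It then follows the entire schedule with probability at least $2^{-VJ}$.

There are finitely many schedules, so for large $d$ this probability exceeds (12) for all of them. Hence there is an $O$ for which the algorithm follows the chosen schedule and $\mathcal G$ holds. The bound from part 1) applies to this instance, with $T\le\sum_j\max_{\Pi\in\mathcal F^{(j)}}E_\tau(\Pi)$. Letting $\gamma\to0$ completes the proof. ∎

## Appendix D: Proof of Theorem 2

Write $E=E_\tau(\Pi)$. Scale the linear terms of the hard quadratic so that its initial gap is $\Delta_0$. Any successful algorithm then needs $\Delta_0\operatorname{sech}^2(JE)\le\varepsilon$, which gives the lower bound.

For the upper bound, suppose $\|y-w^*\|\le r\le1$. The second-order Taylor expansions of the components at $y$ form a quadratic instance in $\mathcal K$. Its minimizer is the Newton iterate from $y$, which lies within $O(r^2)$ of $w^*$.

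Products with its Hessians are limits of the quotients $(\nabla F_q(y+\sigma x)-\nabla F_q(y))/\sigma$ as $\sigma\to0$. The convergence is uniform over the class for bounded $x$. Thus $n$ rounds of Algorithm 1, started at $y$ with sufficiently small $\sigma$, return a point $y'$ with
$$\|y'-w^*\|\le K(e^{-nE}r+r^2).$$
Here $K\ge1$ does not depend on $n$, $r$ or $d$. Any radius $r'\in[2Kr^2,r]$ is therefore reached in $\lceil\ln(2Kr/r')/E\rceil$ rounds.

Gradient descent reaches $r=1/(4K)$ in $O(1)$ rounds. Afterward, repeatedly take $r'=\max\{2Kr^2,\sqrt{2\varepsilon/L}\}$. The quantity $2Kr$ is squared at every stage before the last, so there are $O(\ln\ln(1/\varepsilon))$ stages. Each costs $\ln(r/r')/E+O(1)$ rounds, and the logarithms telescope. ∎

## Appendix E: Proof of Theorem 4

Suppose $p^{\otimes\tau}=\sum_v\alpha_vp_v^{\otimes\tau}$. All the distributions sum to one, so summing over indices gives the same identity at every order $k\le\tau$. Expanding products in order gives $\sum_v\alpha_vA_v^k=H^k$, with no need for commutativity.

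Hence $\mathcal M$ contains every polynomial in $H$ of degree at most $\tau$. Choose $M$ so that $I-HM$ is the Chebyshev residual polynomial of degree $\tau+1$ for $[\mu,L]$. This gives $E_\tau=(\tau+1)E_0$.

Conversely, suppose equality holds, and let $M$ be optimal. Fix $h\in\mathbb R^C_{>0}$ with $p\cdot h=1$. For $\lambda\in[\mu,L]$, the scalar tuple $\lambda h$ lies in $\mathcal K$. The polynomial $1-\lambda M(\lambda h)$ has degree at most $\tau+1$ and equals one at zero. Its modulus on $[\mu,L]$ is at most $\operatorname{sech}((\tau+1)E_0)$.

By uniqueness in Chebyshev's theorem, it is the Chebyshev residual polynomial, whatever $h$ is. Let $\alpha_v$ be the coefficient of $A_v^\tau$ in $M$. Comparing leading coefficients gives $\sum_v\alpha_v(p_v\cdot h)^\tau=\alpha$, where $\alpha\ne0$ is independent of $h$. By homogeneity,
$$\sum_v\alpha_v(p_v\cdot h)^\tau=\alpha\,(p\cdot h)^\tau$$
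on the open orthant. The corresponding symmetric tensors are therefore equal. ∎

## Appendix F: Proof of Theorem 5

**Lower bound on the error.** Fix $v$. A scalar tuple whose only nonzero entry is $h_c=\lambda/p_{v,c}$ has $A_v=\lambda$ and $H=\lambda p_c/p_{v,c}$. Use the two classes with extreme ratios $p_{v,c}/p_c$. Since $\kappa\ge\kappa_v$, one value of $\lambda$ places both tuples in $\mathcal K$.

They have the same $A_v$, while their values of $H$ have ratio $\kappa_v$. Hence $\theta_\tau(\{v\})\ge(\kappa_v-1)/(\kappa_v+1)=\operatorname{sech}e_v$. By (5), $E_\tau(\Pi)\le\sum_{v\in\Pi}e_v$, and Theorem 1 gives the lower bound.

**Reduction to one operator.** The spectrum of $A_v$ lies in a fixed compact subset of $(0,\infty)$. Thus $A_v^{-1}$ is a uniform limit of polynomials in $A_v$, and we may use exact local inverses.

Write $p_v=p+s_v\xi$. The operator $H^{-1}X(\xi)$ is self-adjoint in the $H$ inner product. Its spectrum lies in $[\min_c\xi_c/p_c,\max_c\xi_c/p_c]$. Let $Y$ be its image under the affine map taking this interval to $[-1,1]$.

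Then $H^{-1}A_v$ is a nonconstant affine function of $Y$. This function is positive on $[-1,1]$, and its endpoint values have ratio $\kappa_v$. Consequently $A_v^{-1}H$ is a known nonzero multiple of $(t_vI-Y)^{-1}$, where the $t_v$ are distinct and $|t_v|=\cosh e_v$.

**Rational Chebyshev functions.** Write $t=(\zeta+\zeta^{-1})/2$ and $t_v=(\zeta_v+\zeta_v^{-1})/2$, where $\zeta_v$ is real and $|\zeta_v|=e^{-e_v}$. For round $j$, define
$$\mathsf B_j(\zeta)=\prod_{v\in\Pi^{(j)}}\frac{\zeta-\zeta_v}{1-\zeta_v\zeta},\qquad f_j=\frac{\mathsf B_j+\mathsf B_j^{-1}}2,\qquad g_j=\frac{\mathsf B_j-\mathsf B_j^{-1}}{\zeta-\zeta^{-1}} .$$
Both $f_j$ and $g_j$ are invariant under $\zeta\mapsto1/\zeta$, so they are rational functions of $t$. They have no poles at $t=\pm1$, because $\mathsf B_j(\pm1)^2=1$. Also $g_j=O(1/t)$ at infinity. The matrix
$$N_j(t)=\begin{pmatrix}f_j&(t-1)g_j\\(t+1)g_j&f_j\end{pmatrix}$$
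is therefore finite at infinity, and has only simple poles, at the $t_v$ with $v\in\Pi^{(j)}$. By partial fractions, each entry of $N_j(Y)-N_j(\infty)$ is a known linear combination of the operators $A_v^{-1}H$, $v\in\Pi^{(j)}$.

Put $\psi_j(t)=N_j(t)\cdots N_1(t)(1,0)^\top$ and $\psi_0=(1,0)^\top$. Since $t^2-1=((\zeta-\zeta^{-1})/2)^2$, multiplying the matrices $N_j$ corresponds to multiplying the functions $\mathsf B_j$. The first entry of $\psi_J$ is thus $f=(\mathsf B+\mathsf B^{-1})/2$, where $\mathsf B=\prod_j\mathsf B_j$. We have $|\mathsf B|=1$ on the unit circle, so
$$|f|\le1\ \text{ on }[-1,1],\qquad|f(\infty)|=\cosh\Big(\sum_j\sum_{v\in\Pi^{(j)}}e_v\Big).$$

**The algorithm.** The server maintains the pair of vectors $y_j=(\psi_j(\infty)-\psi_j(Y))w^*$, starting from $y_0=0$. It satisfies
$$y_j=N_j(\infty)y_{j-1}-\big(N_j(Y)-N_j(\infty)\big)\psi_{j-1}(Y)w^* .$$
With $H$ acting on each entry,
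$$H\psi_{j-1}(Y)w^*=\psi_{j-1}(\infty)Hw^*-Hy_{j-1}.$$
The right side is available from $\nabla F(0)$ and the gradients at the two entries of $y_{j-1}$. Each scheduled device applies $A_v^{-1}$ to these two vectors, which lets the server compute $y_j$. Only the current and past groups are used.

Output the first entry of $y_J$ divided by $f(\infty)$. Its difference from $w^*$ is $-f(Y)w^*/f(\infty)$, which gives the stated error. The case $J=1$ and Theorem 1 give the formula for $E_\infty$. ∎

## Appendix G: Proof of Theorem 6

Let $s=C-1$ and $N_k=\binom{k+s}{s}$. Rescale so that $\mu=1$. We use $\ln(1/\theta)\le\operatorname{arcosh}(1/\theta)\le\ln(2/\theta)$.

**Lower bound on the exponent.** Take balls in the affine hull of the simplex. Choose $r$ so that on $\mathbb B(p,2r)$ the density is bounded away from zero and $|q_c/p_c-1|\le\frac12$ for all $c$.

Draw an auxiliary point $y$ uniformly from $\mathbb B(p,r)$. Given $y$, the device distribution is a mixture with a uniform component on $\mathbb B(y,r)$. This component can be given a weight $\pi_0>0$ that does not depend on $y$. With probability tending to one, at least $n=\lfloor\pi_0m/2\rfloor$ devices come from it. Call the first $n$ of them $p_1,\dots,p_n$, and put $p_0=p$. The $n+1$ points $p_i-y$ are i.i.d. uniform on $\mathbb B(0,r)$.

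Let $k$ be the largest integer with $N_k\le\rho n/8$, so that $k=\Theta(m^{1/s})$. Let $\mathsf P$ be the orthogonal projection onto
$$\{(\psi(p_0),\dots,\psi(p_n)):\ \psi\text{ a polynomial of degree at most }k\}.$$
Translation by $y$ does not change this space. Exchangeability therefore gives $\mathbb E\,\mathsf P_{00}\le N_k/(n+1)$. Hence $\mathsf P_{00}\le\frac12$ with probability at least $1-\rho/4$.

On this event, put $\alpha_v=\mathsf P_{0v}/(1-\mathsf P_{00})$ for $v=1,\dots,n$. Since $\mathsf P$ fixes the evaluation vectors and $\mathsf P^2=\mathsf P$,
$$\sum_v\alpha_v\psi(p_v)=\psi(p)\quad(\deg\psi\le k),\qquad\sum_v\alpha_v^2=\frac{\mathsf P_{00}}{1-\mathsf P_{00}}\le1 .$$

For $X\in\mathcal K$, let $\Delta(q)=H^{-1/2}X(q)H^{-1/2}-I$. It is affine in $q$, vanishes at $p$, and has norm at most $\frac12$ on $\mathbb B(p,2r)$. Truncating the Neumann series of $(I+\Delta(q))^{-1}$ at degree $k$ leaves an error of at most $2^{-k}$. Therefore
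$$\Big\|I-H^{1/2}\Big(\sum_v\alpha_vA_v^{-1}\Big)H^{1/2}\Big\|\le\sqrt n\,2^{-k}.$$
The inverses are uniform limits of polynomials, so $E_\infty\ge k\ln2-\frac12\ln n=\Omega(m^{1/s})$.

**Upper bound on the exponent.** We first find a polynomial that vanishes at every device but is large at $p$. The directions $p_v/\|p_v\|$ have a bounded density with respect to the uniform measure on the unit sphere of $\mathbb R^C$. By rejection sampling, they can be coupled to lie among $n=O(m)$ independent uniform points, with probability tending to one. Now let $k$ be the least integer with $N_k\ge8n/\rho$.

Give the homogeneous polynomials of degree $k$ the $L^2$ inner product of the uniform probability measure on the sphere. By rotation invariance, their reproducing kernel has constant diagonal $N_k$. The subspace vanishing at the $n$ points has dimension at least $N_k-n$. Its kernel diagonal $\mathsf K(x)$ is at most $N_k$ and integrates to that dimension.

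Let $\bar p=p/\|p\|$. Rotation invariance gives $\mathbb E[N_k-\mathsf K(\bar p)]\le n$. So $\mathsf K(\bar p)\ge N_k/2$ with probability at least $1-\rho/4$. On this event, the subspace contains a polynomial of norm one whose value at $\bar p$ is at least $\sqrt{N_k/2}$. Its modulus on the sphere is at most $\sqrt{N_k}$.

Dividing by $\sqrt{N_k}$ gives a homogeneous polynomial $Q$ of degree $k$ with
$$Q(p_v)=0\ \ (v\in\Pi),\qquad Q(p)\ge\tfrac12C^{-k/2},\qquad\sup_{\|x\|=1}|Q(x)|\le1 .$$
By polarization, its symmetric multilinear form has norm at most $k^k/k!\le e^k$. The absolute values of its coefficients thus sum to at most $(eC)^k$.

Next we construct a signed measure on scalar instances that annihilates $\mathcal M$. Fix a smooth probability density supported in a closed ball inside $\{h\in\mathbb R^C_{>0}:1<p\cdot h<2\}$. This ball lies in $\mathcal K$ because $\kappa\ge2$. Let $\phi$ be the density of the mean of $k$ independent draws.

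The function $\phi$ is a convolution of $k$ rescaled factors. Placing one derivative on each factor bounds the $L^1$ norm of every derivative of order $k$ by $(K_3k)^k$, for a constant $K_3$. Hence $\nu=Q(\partial)\phi$ satisfies $\|\nu\|_1\le(eCK_3k)^k$.

For every polynomial $P$, integration by parts gives
$$\int P(p_v\cdot h)\,\nu(h)\,dh=(-1)^kQ(p_v)\int P^{(k)}(p_v\cdot h)\,\phi(h)\,dh=0,$$
$$\int\frac{\nu(h)}{p\cdot h}\,dh=k!\,Q(p)\int\frac{\phi(h)}{(p\cdot h)^{k+1}}\,dh\ge k!\,C^{-k/2}\,2^{-k-2}.$$

For any $\tau$, an optimal $M$ satisfies $|(p\cdot h)^{-1}-M(h)|\le\theta_\tau$ on the support of $\nu$. Integrating against $\nu$ and using $k!\ge(k/e)^k$, we obtain
$$\theta_\tau\ge\frac{k!\,C^{-k/2}\,2^{-k-2}}{(eCK_3k)^k}\ge e^{-K_4k}.$$
Thus $E_\infty\le K_4k+\ln2=O(m^{1/s})$. No constant depends on $\kappa$, and for large $m$ both bounds hold with probability at least $1-\rho$. ∎
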